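\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\kstar}{k^*}
\newcommand{\Pe}{P_e}
\newcommand{\lb}{\bar\lambda}

\title{Cross-Silo De-Anonymization Under Interactive Local Differential Privacy:\\
Exact Threshold, Gaussian Window, and the Cost of Interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}

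\begin{document}
\maketitle

\begin{abstract}
An adversary questions $k$ data silos about one unknown member of a population
of size $n$, and every silo is $\eps$-locally differentially private. Liu and Li
showed that identification becomes possible at $k=\Theta(\log n/\eps^2)$ when
each silo releases one randomized-response bit. Their two bounds differ by a
factor of two, and neither covers silos that answer repeated queries.

We determine the worst-case threshold over all non-coordinated $\eps$-private
mechanisms and all adaptive adversaries, together with the shape of the
transition. The least number of silos that permits identification with
probability $p$ is
\[
 \frac{\ln n}{C}+\Phi^{-1}(p)\sqrt{\frac{V\ln n}{C^3}}+o(\sqrt{\ln n}),
 \qquad
 C=\frac{(e^\eps-1-\eps)(e^{-\eps}-1+\eps)}{e^\eps+e^{-\eps}-2},
\]
where $V=\eps^2-2C-C^2$. The result extends to every prior on the target. For
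small $\eps$ we have $C\sim\eps^2/4$, which is twice the most that a silo can
reveal in isolation. Moving back and forth between silos therefore halves the
number of silos an attack needs, although no silo exceeds its budget.

We also show that a cap of $R$ queries per silo lowers the leakage per silo only
to $\frac{R}{R+1}\cdot\frac{\eps^2}{4}$, to leading order in $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Suppose that $k$ organizations hold records of the same $n$ people. Each will
answer questions about a pseudonymous person, provided that its whole
conversation is $\eps$-differentially private in that person's record. The
organizations do not talk to one another. How large can $k$ be before the
answers reveal who the person is?

Liu and Li~\cite{LL} studied this question for a uniformly random target, one
independent random bit per record, and one randomized-response (RR) answer per
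silo. Let $I_1$ be the capacity of RR, so that $I_1\sim\eps^2/8$ nats for small
$\eps$. They proved that the error probability $\Pe$ of the best attack
satisfies
\begin{equation}\label{eq:LL}
 k\le(1-\delta)\frac{\ln n}{I_1}\ \Rightarrow\ \Pe\ge\delta-o(1),
 \qquad
 k\ge2(1+\delta)\frac{\ln n}{I_1}\ \Rightarrow\ \Pe\le n^{-\delta}.
\end{equation}
Their lower bound extends to other mechanisms whose outputs are conditionally
independent given the target, with $I_1$ replaced by the information in one
output. Their paper does not treat the exact constant, the transition window,
or adaptive adversaries.

\subsection{Beyond One Query: The Interleaving Question}

A privacy budget restricts the likelihood ratios of a conversation. It places no
restriction on the length of the conversation, or on whom the adversary consults
between two questions. The following example, for small $\eps$, suggests why
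this matters.

Score each candidate by the log-likelihood of a silo's answers relative to pure
noise. Privacy requires all scores to fit in an interval of length $\eps$. A
step that moves a score by $+\alpha$ or $-\beta$ conveys about $\alpha\beta/2$
nats, so a single step of $\pm\eps/2$ conveys $\eps^2/8$. Now take instead a
first step of $\pm\eps/3$, and use the other silos to learn which way the target
went. If it went up, ask a second question that moves the upper candidates by
$+\eps/3$ or $-2\eps/3$ and leaves the lower ones in place. The scores still fit
in an interval of length $\eps$, but the silo has conveyed
$\eps^2/18+\eps^2/9=\eps^2/6$. The answers of the other silos are not wasted,
since they too narrow down the target.

We find exactly how far this effect can be pushed.

\subsection{Contributions}

Let $C$ and $V$ be as in the abstract, let $\kstar=\ln n/C$, and let $\Phi$ be
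the standard normal distribution function.

\begin{enumerate}
\item \textbf{Information composition (Proposition~\ref{prop:mi}).}
Under any interleaving of queries, $k$ silos reveal at most $kC$ nats about the
target.

\item \textbf{Synergy (Proposition~\ref{prop:synergy}).}
The rate $C$ is attained. For every $\eps$ it is strictly larger than what one
silo can reveal in isolation, and the ratio tends to $2$ as $\eps\to0$.

\item \textbf{Exact phase transition (Theorems~\ref{thm:lower}
and~\ref{thm:upper}, Corollary~\ref{cor:sharp}).}
This is the main result. Let $\Pe^*$ be the least error probability over all
records, private mechanisms and adversaries. For a uniform target and large $n$,
\begin{align*}
 k\le(1-\delta)\kstar&\ \Rightarrow\ \Pe^*\ge1-n^{-\Omega(\delta^2)},\\
 k\ge(1+\delta)\kstar&\ \Rightarrow\ \Pe^*\le n^{-\Omega(\delta^2)}.
\end{align*}
Inside the transition, $\Pe^*=\Phi\bigl((\ln n-kC)/\sqrt{kV}\bigr)+o(1)$. We prove
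the corresponding formula for every prior.

\item \textbf{Query caps (Theorem~\ref{thm:cap}).}
With at most $R$ queries per silo, the best rate is
$\frac{R}{R+1}\cdot\frac{\eps^2}{4}+O_R(\eps^3)$.
\end{enumerate}

In the RR model of~\cite{LL}, the statements in item~3 hold with $I_1$ in place of
$C$ and a different variance (Proposition~\ref{prop:rr}). This removes the
factor $2$ from~\eqref{eq:LL}. That special case is classical channel coding,
and we include it only for comparison.

\subsection{Paper Organization}

Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the model.
Section~\ref{sec:composition} bounds the information in interleaved
conversations, and Section~\ref{sec:attack} constructs an attack that meets the
bound. The main theorems are in Section~\ref{sec:threshold}.
Sections~\ref{sec:cap} and~\ref{sec:defense} concern defenses, and
Section~\ref{sec:conclusion} states what remains open. Three proofs are placed
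in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Re-identification under local privacy.}
The closest work is that of Liu and Li~\cite{LL}, whose question we adopt. They
announce a companion paper on sharp constants and second-order terms, which we
have not seen. Murakami and Takahashi~\cite{MT} and Carey et al.~\cite{Carey}
bound the re-identification risk of locally private releases.

\paragraph{Information in one private release.}
Kairouz, Oh and Viswanath~\cite{KOV} describe the extremal locally private
channels. Wang et al.~\cite{Wang} compute the largest mutual information for a
uniform input on a finite alphabet. Its large-alphabet limit is the constant
$C_1\sim\eps^2/8$ in~\eqref{eq:C1}. The same constant, and the asymmetric
two-point steps that we use, occur in the analysis of bounded-range mechanisms
by Dong, Durfee and Rogers~\cite{DDR}.

\paragraph{Interaction and concurrent composition.}
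Our model is the fully interactive local model in which all inputs are
determined by one secret. Joseph, Mao, Neel and Roth~\cite{JMNR} and Joseph, Mao
and Roth~\cite{JMR} separate full from sequential interaction on specially
designed problems. The idea of letting inputs that a question does not concern
answer with noise appears in their protocols. Duchi and Rogers~\cite{DR} prove
information bounds for fully interactive protocols up to constant factors.

Vadhan and Wang~\cite{VW} and Lyu~\cite{Lyu} show that interleaving does not
worsen the composition guarantees for any \emph{pair} of inputs. The pairwise
approach bounds the information per silo by $\eps\tanh(\eps/2)\sim\eps^2/2$.
Earlier results thus place the rate between $\eps^2/8$ and $\eps^2/2$ to leading
order. We show that it equals neither. The mechanism that our attack queries is
the Bayesian privacy filter of Pan~\cite{Pan}.

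\paragraph{Channel coding and noisy search.}
The threshold tests and Gaussian approximations that we use go back to
Shannon~\cite{Shannon}, Strassen~\cite{Strassen}, Verd\'u and Han~\cite{VH}, and
Polyanskiy, Poor and Verd\'u~\cite{PPV}. Our queries are a form of posterior
matching~\cite{Horstein,SF} with a random rotation, as in~\cite{LEG}. The
contraction argument of Appendix~\ref{app:trim} is modeled on analyses of noisy
bisection~\cite{BZ,WFH}. The new difficulty here is that no channel is given:
the questions that a silo may answer depend on its earlier answers.

\paragraph{The range of a martingale.}
Our potential function is motivated by the study of martingale diameters by
Dubins, Gilat and Meilijson~\cite{DGM}. The score of the target in our attack
imitates a Brownian motion with drift $1/2$, stopped when its range reaches
$\eps$; see~\cite{TV} for that process. Our proofs do not use these results.

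\section{Model, Definitions, and Assumptions}\label{sec:model}

\subsection{Setting}

Silo $i\in[k]$ holds a record for each person $z\in[n]$. The table of records is
arbitrary and is known to the adversary. A random table, as in~\cite{LL}, is
handled by conditioning on it. The target $Z$ is drawn from a prior $\pi$ of full
support, and we write $\imath(z)=\ln(1/\pi(z))$.

Each silo runs an interactive mechanism on its record of $Z$. The adversary
draws coins $Y_0$. At each time $t=1,\dots,T$ it selects a silo $i_t$ and a query
as functions of $Y_0,\dots,Y_{t-1}$, and it receives an answer $Y_t$. The horizon
$T$ is finite but arbitrary, and all spaces are standard Borel. From its view
$\bY=(Y_0,\dots,Y_T)$ the adversary computes a guess $\hat Z$. We write
$\Pe=\Pr[\hat Z\ne Z]$, and $P_z$ for the law of $\bY$ given $Z=z$.

Information is measured in nats. We fix $\eps>0$. Except in expansions as
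$\eps\to0$, the positive constants $c,c_1,c_2$ and those hidden in
$O,\Omega,\Theta$ depend only on $\eps$. The value of $c$ may change between
occurrences.

\subsection{Assumptions}

\begin{assumption}[No coordination]\label{asm:nc}
The silos use independent randomness. Each sees only its own record of the
target and its own conversation.
\end{assumption}

\begin{assumption}[Local privacy]\label{asm:ldp}
For every strategy of querying a single silo, replacing that silo's input record
by any other changes the probability of any set of views by a factor of at most
$e^\eps$.
\end{assumption}

\begin{definition}[Worst-case error]
$\Pe^*(\pi,k)$ is the infimum of $\Pe$ over all tables, all mechanisms satisfying
Assumptions~\ref{asm:nc} and~\ref{asm:ldp}, all horizons and all adversaries.
\end{definition}

\subsection{Privacy as a Range Constraint}

Given the past, $Y_t$ has one conditional law for each $z$. Let $\mu_t$ be the
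average of these $n$ laws and let $w_t(\cdot\mid z)$ be their densities with
respect to $\mu_t$. The \emph{score} of $z$ at silo $i$ is
\[
 \ell_{i,t}(z)=\sum_{s\le t:\ i_s=i}\ln w_s(Y_s\mid z).
\]

\begin{lemma}[Range constraint]\label{lem:range}
Almost surely under every $P_{z_0}$, all scores are finite and
$\max_z\ell_{i,t}(z)-\min_z\ell_{i,t}(z)\le\eps$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
Consider the strategy that queries the real silo $i$ and simulates, up to time
$t$, the adversary and all other silos with target $z_0$. The log-likelihood
ratio of its view between the records of $z$ and $z'$ is
$\ell_{i,t}(z)-\ell_{i,t}(z')$. By Assumption~\ref{asm:ldp}, the $n$ possible laws
of this view have the same null sets, and the ratio is almost surely at most
$\eps$. With the record of $z_0$ as input, the view is distributed as under
$P_{z_0}$.
\end{proof}

It follows that the laws $P_z$ have the same null sets. For almost every past,
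the constraint therefore holds for $\mu_t$-almost every answer.

\section{Composition Under Interleaved Queries}\label{sec:composition}

Put $\varphi(x)=e^x-1-x$, $A=\varphi(-\eps)$ and $B=\varphi(\eps)$. Define
\[
 \lambda=\frac{B}{A+B},\qquad \lb=1-\lambda,\qquad
 C=\frac{AB}{A+B}=\lambda A=\lb B,\qquad V=\eps^2-2C-C^2 .
\]
We summarize a silo by two numbers: the distance $a$ from the target's score down
to the lowest score, and the distance $b$ up to the highest. The pair lies in the
triangle $\calT=\{(a,b):a,b\ge0,\ a+b\le\eps\}$. On $\calT$ let
\[
 h(a,b)=\lambda e^{-a}+\lb e^{b},\qquad
 G(a,b)=\lambda\varphi(-a)+\lb\varphi(b)=\lambda a-\lb b+h(a,b)-1 .
\]
The potential $G$ is convex and is nondecreasing in each variable. Its values at
the vertices $(0,0)$, $(\eps,0)$, $(0,\eps)$ are $0,C,C$. Hence $0\le G\le C$.

\begin{definition}[Move]\label{def:move}
A \emph{move} from $x=(a,b)\in\calT$ is a random point $x'=(a',b')\in\calT$ with
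\[
 \tilde a:=-\ln\E e^{-a'}\ge a,\qquad \tilde b:=\ln\E e^{b'}\ge b .
\]
Write $\tilde x=(\tilde a,\tilde b)$ and
$\kappa=-\ln\E e^{-\lambda(a'-\tilde a)+\lb(b'-\tilde b)}$. The \emph{gain},
\emph{waste} and \emph{variance} of the move are
\[
 L=\lambda(a'-\tilde a)-\lb(b'-\tilde b)-\kappa,\qquad
 d=G(\tilde x)-G(x)+\kappa,\qquad v=\Var h(x').
\]
\end{definition}

Since $e^{b'}\le e^\eps e^{-a'}$, we have $\tilde x\in\calT$. H\"older's
inequality gives $\kappa\ge0$, so $d\ge\kappa\ge0$. The definitions also give
$\E e^{-L}=1$, $\E h(x')=h(\tilde x)$, and
\begin{equation}\label{eq:step}
 L=G(x')-G(x)-\bigl(h(x')-h(\tilde x)\bigr)-d .
\end{equation}

A \emph{system of moves} consists of $k$ points that start at $(0,0)$. At each of
$T$ steps one point, chosen as a function of the past, makes a move conditionally
on the past. Let $x_1,\dots,x_k$ be the final positions. Summing~\eqref{eq:step}
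shows that the total gain $S=\sum_tL_t$ satisfies
\begin{equation}\label{eq:decomp}
 S=kC+N_T-D,\qquad D=\sum_t d_t+\sum_i\bigl(C-G(x_i)\bigr)\ge0 .
\end{equation}
Here $N$ is a martingale with $N_0=0$, bounded increments, and total predictable
variation $\Sigma=\sum_tv_t$.

\begin{lemma}[Conversations are systems of moves]\label{lem:system}
Under Assumptions~\ref{asm:nc} and~\ref{asm:ldp}, for every adversary there is a
single law $Q$ on views with the following property. For each $z$, under $P_z$,
the variable $S_z=\ln(dP_z/dQ)$ is the total gain of a system of moves with $k$
points.
\end{lemma}

\begin{proof}
Fix $z$ and give silo $i$ the position
$(\ell_{i,t}(z)-\min\ell_{i,t},\ \max\ell_{i,t}-\ell_{i,t}(z))$. It lies in
$\calT$ by Lemma~\ref{lem:range}. Condition on the past and consider the silo
being queried. Let $\ell$ and $\ell'$ be its scores before and after the answer,
and put $m'=\min\ell'$ and $M'=\max\ell'$.

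For every $z'$ we have $\int e^{\ell'(z')}d\mu_t=e^{\ell(z')}$. Therefore
$\int e^{m'}d\mu_t\le e^{\min\ell}$ and $\int e^{M'}d\mu_t\ge e^{\max\ell}$. Since
$w_t(\cdot\mid z)=e^{\ell'(z)-\ell(z)}$, we obtain
\[
 \E e^{-a'}=e^{-\ell(z)}\int e^{m'}d\mu_t\le e^{-a},\qquad
 \E e^{b'}=e^{-\ell(z)}\int e^{M'}d\mu_t\ge e^{b}.
\]
So the step is a move.

Because $\E e^{-L}=1$, the function $w_t(\cdot\mid z)e^{-L}$ is a probability
density. As a function of the answer, it is proportional to
\[
 e^{\ell'(z)-\lambda a'+\lb b'}=e^{\lambda m'+\lb M'},
\]
so it does not depend on $z$. Let $Q$ draw $Y_0$ as the adversary does, and draw
each answer from this density. Then $S_z=\sum_tL_t$.
\end{proof}

\begin{proposition}[Information composition]\label{prop:mi}
Under Assumptions~\ref{asm:nc} and~\ref{asm:ldp}, $I(Z;\bY)\le kC$.
\end{proposition}

\begin{proof}
We have $I(Z;\bY)\le\sum_z\pi(z)\dkl(P_z\|Q)$, and
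$\dkl(P_z\|Q)=\E_{P_z}S_z\le kC$ by~\eqref{eq:decomp}.
\end{proof}

\begin{remark}[Unequal budgets]
If silo $i$ has budget $\eps_i$, we give it its own $\lambda$ and $G$. The same
proof yields $I(Z;\bY)\le\sum_iC(\eps_i)$.
\end{remark}

\section{Information Synergy: The Widening Construction}\label{sec:attack}

The derivative $\partial_bG$ vanishes at $b=0$, and $\partial_aG$ vanishes at
$a=0$. So little is wasted if the range of the scores grows slowly, and grows at
the end where the target's score lies. The attack must find out which end this
is before each query. In this section the records within each silo are distinct,
so that a query can treat every person separately.

\subsection{The Mechanism and Its Queries}

\textbf{The filter.}
Every silo runs the following mechanism~\cite{Pan}. A query specifies, for each
record, a probability density on $[0,1)$ that is a positive step function. The
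silo keeps, for each record, the sum of the log-densities of its past answers. It
accepts the query if these sums would have range at most $\eps$ after every
possible answer. It then samples from the density of its input record. A
rejected query receives a uniform answer. Acceptance does not depend on the input
record, so under any strategy the log-likelihood ratio of two records is a
difference of two of the sums. Assumption~\ref{asm:ldp} therefore holds.

\textbf{Persons as points.}
Divide $[0,1)$ into half-open cells of lengths $\pi(1),\dots,\pi(n)$. The
adversary draws $\omega$ uniformly from $[0,1)$ and represents $z$ by the point
$u_z$ at distance $\omega\pi(z)$ from the left end of its cell. Then $U=u_Z$ is
uniform on $[0,1)$. For each query, the adversary designs densities
$w(\cdot\mid u)$ for all $u\in[0,1)$ without using $\omega$, and submits those at
$u_1,\dots,u_n$. We write $\ell_i(u)$ for the sum of $\ln w(y\mid u)$ over the
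answers $y$ given so far by silo $i$.

\textbf{Arc queries.}
The adversary maintains a half-open interval $J$ and a probability density $\nu$
that is positive exactly on $J$. Initially $J=[0,1)$ and $\nu=1$. Let $F$ be the
distribution function of $\nu$. Given $\alpha,\beta>0$, define $\theta\in(0,1)$ by
$\theta e^\alpha+(1-\theta)e^{-\beta}=1$. The \emph{arc query} $(\alpha,\beta)$ is
\[
 w(y\mid u)=
 \begin{cases}
 e^{\alpha}&\text{if $u\in J$ and $(F(u)-y)\bmod1\in[0,\theta)$,}\\
 e^{-\beta}&\text{if $u\in J$ and $(F(u)-y)\bmod1\in[\theta,1)$,}\\
 1&\text{if $u\notin J$.}
 \end{cases}
\]
This is a density in $y$ for each $u$. Also $\int w(y\mid u)\nu(u)\,du=1$ for
each $y$. On receiving $y$, the adversary multiplies $\nu$ by $w(y\mid\cdot)$. This
factor changes value at no more than two points inside $J$, which we call the
\emph{cuts} of the answer. It is constant on each of the half-open pieces into
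which they divide $J$.

\subsection{The Attack}

Let $\eta>0$ be sufficiently small in terms of $\eps$. Put
$R=\lfloor(\eps-\sqrt\eta)/\eta\rfloor$ and $r_j=\eps-(R-j)\eta$. Then
$\sqrt\eta\le r_0\le2\sqrt\eta$ and $r_R=\eps$. The adversary assigns each silo a
\emph{window} of width $r_0$. Independently for each silo, the window is
$[-r_0/2,r_0/2]$ with probability $\eta/r_0$ and $[-r_0,0]$ otherwise.

In each round $j=1,\dots,R$, it does the following for $i=1,\dots,k$ in turn.
\begin{enumerate}
\item \textbf{Trim.} If $j\ge2$, divide $J$ at the cuts of the previous answer of
silo $i$. Replace $J$ by a piece of largest $\nu$-mass, and condition $\nu$ on it.
\item \textbf{Widen and ask.} Now $\ell_i$ is constant on $J$, and its value is
the top, the midpoint or the bottom of the window. Enlarge the window to width
$r_j$ and send an arc query, according to the table.
\end{enumerate}
\begin{center}
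\begin{tabular}{llll}
\hline
Value on $J$ & Enlargement & $(\alpha,\beta)$ & New values on $J$\\
\hline
top & $\eta$ upward & $(\eta,\ r_j/2-\eta)$ & top, midpoint\\
bottom & $\eta$ downward & $(r_j/2-\eta,\ \eta)$ & midpoint, bottom\\
midpoint & $\eta/2$ on each side & $(r_j/2,\ r_j/2)$ & top, bottom\\
\hline
\end{tabular}
\end{center}
At the end it outputs the person whose cell contains the left endpoint of $J$.

The last column proves the assertion in step~2 by induction. Scores outside $J$
do not change, and windows only grow. Hence, whatever the answers, $\ell_i(u)$
stays in the window of silo $i$ for all $u$. The filter therefore accepts every
query.

For the analysis we define the \emph{guided attack}, in which every trim keeps the
piece that contains $U$. It has three properties.
\begin{enumerate}[(P1)]
\item By Bayes' rule, $\nu$ is the conditional density of $U$ given the initial
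windows, the answers and the pieces kept so far. Given these, the next answer is
uniform.
\item Given $U$ and the past, a query adds $\alpha$ to $\ell_i(U)$ with
probability $\theta e^\alpha$ and adds $-\beta$ otherwise. The pair
$(\alpha,\beta)$ depends only on $\ell_i(U)$ and the window of silo $i$. So the
$k$ processes formed by $\ell_i(U)$ and its window are i.i.d.\ and independent of
$U$.
\item The probability $p_j$ that $\ell_i(U)$ is at the midpoint when round $j$
begins is $\Theta(\eta/r_j)$. Indeed, the upward and downward steps have
probabilities $\Theta(\beta/(\alpha+\beta))$ and $\Theta(\alpha/(\alpha+\beta))$.
Thus $p_1=\eta/r_0$ and $p_{j+1}=(1-p_j)\,\Theta(\eta/r_j)$, and all $p_j$ are
$O(\sqrt\eta)\le1/2$.
\end{enumerate}

\begin{lemma}[Trims rarely fail]\label{lem:trim}
The attack and the guided attack can be coupled to coincide except with
probability $O(k/\eta)\,e^{-ck\eta^{3/2}}$.
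\end{lemma}

The proof is in Appendix~\ref{app:trim}. Between a cut and its trim, the midpoint
queries to the other silos drive almost all of the mass of $\nu$ to one side of
the cut.

\begin{proposition}[Performance of the attack]\label{prop:attack}
For every $\gamma>0$, the attack satisfies
\begin{equation}\label{eq:attack}
 \Pe\le\Pr\Bigl[\sum_{i=1}^kX_i<\imath(Z)+\gamma\Bigr]+e^{-\gamma}
 +O(k/\eta)\,e^{-ck\eta^{3/2}},
\end{equation}
where $X_1,\dots,X_k\in[-\eps,\eps]$ are i.i.d.\ and independent of $Z$. Each $X_i$
is the total gain of a one-point system of moves with $D=O(1)$ and
$\E D=O(\eta)$. In particular $\E X_i=C-O(\eta)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:trim} it suffices to analyze the guided attack. Let $X_i$ be the
value of $\ell_i(U)$ after round $R-1$, and let $S=\sum_iX_i$. The independence
claims are (P2). The window contains $0$, so $|X_i|\le\eps$.

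\textbf{Decoding.}
Queries multiply $\nu$ by $w$, and trims only increase $\nu$ on the piece that is
kept. Hence after round $R-1$ we have $\nu\ge\exp(\sum_i\ell_i)$ on $J$. The trims
of round $R$ leave an interval that contains $U$ and on which this lower bound is
the constant $e^S$. The final interval thus has length at most $e^{-S}$. Its left
endpoint lies in the cell of $Z$ whenever $\omega\pi(Z)\ge e^{-S}$. This holds if
$S\ge\imath(Z)+\gamma$ and $\omega\ge e^{-\gamma}$, which proves~\eqref{eq:attack}.

\textbf{Waste.}
Let $(a,b)$ be the distances from $\ell_i(U)$ to the bottom and the top of its
window. Start from $(0,0)$, and count the initial window as part of the first
enlargement. In each round, let $(\tilde a,\tilde b)$ be the position after the
enlargement and let $L$ be the step of $\ell_i(U)$. The new position is
$(\tilde a+L,\tilde b-L)$, and $\E e^{-L}=1$. So the round is a move with this
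$\tilde x$, with $\kappa=0$, and with gain $L$.

The first move wastes $G(\tilde x)=O(r_1^2)=O(\eta)$. A later move wastes
$\lb\varphi(\eta)=O(\eta^2)$ at the top and $\lambda\varphi(-\eta)=O(\eta^2)$ at
the bottom. At the midpoint it wastes $O(\eta r_j)$, because the gradient of $G$
is $O(r_j)$ along the enlargement. By (P3), each later move has expected waste
$O(\eta^2)$. After round $R-1$ the width is $\eps-\eta$, so $C-G=O(\eta)$ unless
the position is the midpoint. That has probability $p_R=O(\eta)$. Since
$R=O(1/\eta)$, we get $D=O(1)$ and $\E D=O(\eta)$.
\end{proof}

\subsection{Comparison with Isolated Silos}

Define
\begin{equation}\label{eq:C1}
 C_1=\max_{0\le p\le1}\Bigl[p\eps+\ln\bigl(1-p(1-e^{-\eps})\bigr)\Bigr]
 =\frac{\eps}{1-e^{-\eps}}-1-\ln\frac{\eps}{1-e^{-\eps}} .
\end{equation}
Part (a) below is the known bound for one release (cf.~\cite{Wang,DDR}).

\begin{proposition}[Synergy grows linearly in $k$]\label{prop:synergy}
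\leavevmode
\begin{enumerate}[(a)]
\item Under any prior, a conversation with one silo reveals at most $C_1$ nats. An
adversary that never returns to a silo after leaving it learns at most $kC_1$.
\item The supremum of $I(Z;\bY)/k$ over populations, priors, tables, mechanisms and
adversaries tends to $C$ as $k\to\infty$.
\item $C>C_1$ for all $\eps>0$. As $\eps\to0$, $C=\eps^2/4+O(\eps^4)$ and
$C_1=\eps^2/8+O(\eps^4)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Regard the conversation as a single answer. In the proof of
Lemma~\ref{lem:system}, use the reference density proportional to $e^{m'}$. The
divergence of $P_z$ from it is $\E a'+\ln\E e^{-a'}$. With $p=\E a'/\eps$,
convexity gives $\E e^{-a'}\le1-p(1-e^{-\eps})$, so the divergence is at most
$C_1$. The second claim follows from the chain rule.

(b) Take a uniform prior on $n=\lfloor e^{(1-\delta)kC}\rfloor$ persons, a small
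fixed $\eta$, and $\gamma=\sqrt k$. Then $\Pe\to0$ by
Proposition~\ref{prop:attack}, so Fano's inequality gives
$I(Z;\bY)\ge(1-o(1))\ln n$. Let $\delta\to0$ and use Proposition~\ref{prop:mi}.

(c) Let $p$ be the maximizer in~\eqref{eq:C1}. Move from $(0,0)$ to $(\eps,0)$ with
probability $p$, and to $(0,\eps)$ otherwise. Then $\tilde a+\tilde b=\eps$,
$\kappa=0$ and $\E L=\E a'-\tilde a=C_1$. By~\eqref{eq:step},
$C_1=C-G(\tilde x)<C$. The expansions follow from the explicit formulas.
\end{proof}

\begin{remark}[Source of the synergy]
The XOR example of~\cite{LL} has synergy of order $\eps^4$, and it relies on a
hidden bit shared by two records. Here the table is public, and the synergy is of
order $\eps^2$ per silo. It arises from the order of the queries.
\end{remark}

\section{Phase Transition Theorems}\label{sec:threshold}

\subsection{Key Lemma: Small Waste Determines the Variance}

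Near the threshold, an adversary might try to improve its chances by making its
total gain more variable, or less. The next lemma shows that changing the
variance by a constant fraction requires waste of order $k$.

\begin{lemma}[Variance identity]\label{lem:key}
We have $V>0$. For every system of moves with $k$ points there is a martingale
$N'$ with $N'_0=0$, increments $O(1)$, and total predictable variation
$\Sigma'\le c(\Sigma+D)$, such that
\begin{equation}\label{eq:key}
 \bigl|\Sigma+N'_T-kV\bigr|\le c\bigl(D+\sqrt{D\Sigma}\bigr)
 \qquad\text{almost surely.}
\end{equation}
\end{lemma}

Appendix~\ref{app:key} proves this with a second explicit potential. The constants
do not depend on the number of steps.

\subsection{Lower Bound on Error Probability}

\begin{theorem}[Lower bound for all mechanisms]\label{thm:lower}
Under Assumptions~\ref{asm:nc} and~\ref{asm:ldp}, for every prior, table and
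adversary,
\[
 \Pe\ge\E\,\Phi\Bigl(\frac{\imath(Z)-kC}{\sqrt{kV}}\Bigr)-o(1).
\]
The $o(1)$ term depends only on $k$ and $\eps$, and it vanishes as $k\to\infty$.
For the uniform prior, $\delta\in(0,1)$ and $k\le(1-\delta)\kstar$, we have
$\Pe\ge1-2n^{-c\delta^2}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: change of measure.}
Take $Q$ from Lemma~\ref{lem:system}. For each $z$ and each $\gamma>0$,
\[
 \pi(z)\,P_z\bigl[\hat Z=z,\ S_z<\imath(z)-\gamma\bigr]\le e^{-\gamma}\,Q[\hat Z=z].
\]
Summing over $z$ gives
\begin{equation}\label{eq:converse}
 1-\Pe\le\sum_z\pi(z)\,P_z\bigl[S_z\ge\imath(z)-\gamma\bigr]+e^{-\gamma}.
\end{equation}
It remains to bound the upper tail of $S=kC+N_T-D$ for an arbitrary system of
moves.

\textbf{Step 2: second moments.}
Every gain has nonnegative conditional mean, since $\E e^{-L}=1$. Hence
$\E D\le kC$. Taking expectations in~\eqref{eq:key} gives
$\E\Sigma\le kV+c(kC+\sqrt{kC\,\E\Sigma})$. As $\E\Sigma$ is finite, it is $O(k)$.
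So $N_T$ and $N'_T$ have second moments $O(k)$.

\textbf{Step 3: Gaussian approximation.}
Extend $N$ beyond time $T$ by independent fair $\pm1$ steps. Let $\tau(s)$ be the
first time its predictable variation reaches $s$. This is a bounded stopping
time, and the variation at that time is $s+O(1)$. Put $N^*=N_{\tau(kV)}$.

We use the martingale central limit theorem~\cite[Theorem~35.12]{Billingsley} in
the following form. If a sequence of martingales starting at $0$ has increments
bounded by constants that tend to $0$, and total predictable variations that tend
to $1$ in probability, then the final values converge in law to a standard normal.
It applies along every sequence of systems with $k\to\infty$. Hence the
distribution function of $N^*/\sqrt{kV}$ converges to $\Phi$, uniformly in its
argument and over all systems.

By Chebyshev's inequality, $|N_T|$, $|N'_T|$ and $|N^*|$ are all at most
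$k^{0.6}/2$ except with probability $O(k^{-0.2})$. On that event there are two
cases.
\begin{itemize}
\item If $D>k^{0.6}$, then $S-kC\le-k^{0.6}/2\le N^*$.
\item If $D\le k^{0.6}$, then~\eqref{eq:key} gives first $\Sigma=O(k)$ and then
$|\Sigma-kV|<c_1k^{0.8}$. So $T$ and $\tau(kV)$ both lie between the stopping
times $\tau_\pm=\tau(kV\pm c_1k^{0.8})$.
\end{itemize}
The variation accumulated between $\tau_-$ and $\tau_+$ is $O(k^{0.8})$. By Doob's
inequality, $\max_{\tau_-\le t\le\tau_+}|N_t-N_{\tau_-}|\le k^{0.45}$ except with
probability $O(k^{-0.1})$. Altogether,
\[
 \Pr\bigl[S-kC\le N^*+2k^{0.45}\bigr]\ge1-O(k^{-0.1}).
\]
It follows that $\Pr[S\ge s]\le\Phi((kC-s)/\sqrt{kV})+o(1)$ uniformly in $s$. Taking
$\gamma=k^{1/4}$ in~\eqref{eq:converse} proves the first claim.

\textbf{Step 4: large deviations.}
By~\eqref{eq:key} and the AM--GM inequality, $-N'_T\ge\Sigma/2-kV-c_2D$. For small
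$\sigma>0$, the martingale $M=\sigma N-6\sigma^2N'$ has increments of size at most
$1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$\E\exp(M_T-\langle M\rangle_T)\le1$, where $\langle M\rangle$ is the predictable
variation. Also $\langle M\rangle_T\le2\sigma^2\Sigma+72\sigma^4\Sigma'$. Thus, for
$\sigma$ at most some $\sigma_0(\eps)>0$,
\begin{align*}
 M_T-\langle M\rangle_T
 &\ge\sigma N_T+\sigma^2\Sigma-6\sigma^2(kV+c_2D)-72c\,\sigma^4(\Sigma+D)\\
 &\ge\sigma(N_T-D)-6\sigma^2kV .
\end{align*}
Hence $\E e^{\sigma(S-kC)}\le e^{6\sigma^2kV}$. Suppose $kC\le(1-\delta)\ln n$ and
take $\gamma=\frac\delta2\ln n$ in~\eqref{eq:converse}. Markov's inequality gives
\[
 1-\Pe\le n^{-\sigma\delta/2+6\sigma^2V/C}+n^{-\delta/2}.
\]
Taking $\sigma$ to be a small multiple of $\delta$ proves the second claim.
\end{proof}

\subsection{Upper Bound on Error Probability}

\begin{theorem}[Matching attack]\label{thm:upper}
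Suppose that the records within each silo are distinct and that every silo runs
the filter. For every prior there is an adversary with
\[
 \Pe\le\E\,\Phi\Bigl(\frac{\imath(Z)-kC}{\sqrt{kV}}\Bigr)+o(1),
\]
where the $o(1)$ term depends only on $k$ and $\eps$. For the uniform prior,
$\delta\in(0,1)$, $k\ge(1+\delta)\kstar$ and $n\ge n_0(\eps,\delta)$, there is an
adversary with $\Pe\le n^{-c\delta^2}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:attack}, $X_i=C+N_T-D$ for a one-point system in which
$\E D$ and $\E D^2$ are $O(\eta)$. Taking expectations in~\eqref{eq:key} with $k=1$
gives $|\E\Sigma-V|=O(\eta+\sqrt{\eta\,\E\Sigma})$. Therefore
$\E N_T^2=\E\Sigma=V+O(\sqrt\eta)$, and so $\Var X_i=V+O(\sqrt\eta)$.

Choose $\eta=k^{-0.6}$ and $\gamma=k^{1/4}$. The last two terms of~\eqref{eq:attack}
tend to zero, because $k\eta^{3/2}=k^{0.1}$. The sum $\sum_iX_i$ has bounded i.i.d.\
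terms, mean $kC-O(k^{0.4})$ and variance $kV(1+o(1))$. The Berry--Esseen theorem
gives the first claim.

For the second claim, note that $\ln n\le(1-\delta/2)kC$. Let $\eta$ be a small
multiple of $\delta$, so that $\E X_i\ge(1-\delta/8)C$, and let
$\gamma=\delta kC/8$. The event in~\eqref{eq:attack} requires the sum to fall at
least $\delta kC/4$ below its mean. By Hoeffding's inequality, the right side
of~\eqref{eq:attack} is at most $e^{-c\delta^2k}$ for large $k$. Finally,
$k\ge\ln n/C$.
\end{proof}

\begin{corollary}[Exact threshold and window]\label{cor:sharp}
As $k\to\infty$, uniformly over all populations and priors,
\[
 \Pe^*(\pi,k)=\E\,\Phi\Bigl(\frac{\imath(Z)-kC}{\sqrt{kV}}\Bigr)+o(1).
\]
For the uniform prior and fixed $p\in(0,1)$, the least $k$ with $\Pe^*\le1-p$ is
\[
 \frac{\ln n}{C}+\Phi^{-1}(p)\sqrt{\frac{V\ln n}{C^3}}+o(\sqrt{\ln n})
 \qquad(n\to\infty).
\]
\end{corollary}

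\begin{proof}
The first formula combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. For fixed
$s$ and $k=\ln n/C+s\sqrt{V\ln n/C^3}+O(1)$, it gives $1-\Pe^*\to\Phi(s)$. The
second formula follows because $\Pe^*$ is nonincreasing in $k$.
\end{proof}

\begin{remark}[Bounded records approach the same rate]\label{rem:short}
Distinct records need $\log_2n$ bits, but records of bounded length come
arbitrarily close to the rate $C$. Fix $\delta>0$ and a large $k_0$, and let
$m=\lfloor e^{(1-\delta)k_0C}\rfloor$. Divide the silos into groups of $k_0$. For
each group, give every person an independent uniform symbol in $[m]$, stored by all
silos of that group. Running our attack separately on each group, with population
$[m]$, turns the groups into uses of a memoryless channel. By
Theorem~\ref{thm:upper} and Fano's inequality, this channel carries at least
$(1-2\delta)k_0C$ nats under a uniform input. Shannon's random coding theorem then
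gives $\Pe\to0$ whenever $\ln n\le(1-3\delta)kC$ and $k\to\infty$.
\end{remark}

\subsection{The Randomized-Response Model}

\begin{proposition}[Sharp form of~\eqref{eq:LL}; after~\cite{Shannon,Strassen}]
\label{prop:rr}
Let the records be independent fair bits, and let each silo release the target's
bit flipped with probability $q=1/(1+e^\eps)$. The error bounds of
Theorems~\ref{thm:lower} and~\ref{thm:upper} hold in this model with $C$ replaced by
$I_1$ (also in $\kstar$) and $V$ replaced by $\eps^2q(1-q)$.
\end{proposition}

\begin{proof}
Let $Q$ be uniform on $\{0,1\}^k$ and put $S_z=\ln(dP_z/dQ)$. Then $S_Z$ is
independent of $Z$. It is a sum of $k$ bounded i.i.d.\ terms with mean $I_1$ and
variance $\eps^2q(1-q)$. Inequality~\eqref{eq:converse} applies to this $Q$.

For the attack, output any $z$ with $S_z\ge\imath(z)+\gamma$. When $z$ is not the
target, averaging over its bits gives $\E e^{S_z}=1$, so it passes the test with
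probability at most $\pi(z)e^{-\gamma}$. Hence
$\Pe\le\Pr[S_Z<\imath(Z)+\gamma]+e^{-\gamma}$. Apply the Berry--Esseen theorem and
Hoeffding's inequality to these two bounds, with $\gamma$ chosen as before.
\end{proof}

\section{Limits of Defense by Query Caps}\label{sec:cap}

A silo can restrict interleaving on its own by answering at most $R$ queries about
the target. The next theorem measures how much this helps when $\eps$ is small.

\begin{theorem}[Rate under a query cap]\label{thm:cap}
For every $R\ge1$ there is a constant $c_R$, depending only on $R$, such that the
following holds for $0<\eps\le1$. Put $\Gamma_R=\frac{R}{R+1}\cdot\frac{\eps^2}{4}$.
\begin{enumerate}[(a)]
\item Under Assumptions~\ref{asm:nc} and~\ref{asm:ldp}, if every silo gives at most
$R$ answers, then $I(Z;\bY)\le k(\Gamma_R+c_R\eps^3)$.
\item Against filters with distinct records, there is an attack with at most $R$
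queries per silo for which $\Pe\to0$ as $k\to\infty$, whenever the prior is uniform
and $\ln n\le k(\Gamma_R-c_R\eps^3)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cap}. Together with Fano's inequality, it places
the threshold for vanishing error at
\[
 k=\bigl(1+O_R(\eps)\bigr)\Bigl(1+\frac1R\Bigr)\frac{4\ln n}{\eps^2}.
\]
In particular, the two-query example in the introduction is optimal to leading
order.

\section{Discussion: Implications for Defense Design}\label{sec:defense}

The table evaluates the rates in nats per silo. Its last column is the upper bound
from pairwise composition.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\eps$ & $I_1$ (RR) & $C_1$ (no interleaving) & $C$ (interleaving) &
$\eps\tanh(\eps/2)$\\
\hline
0.5 & 0.0303 & 0.0311 & 0.0621 & 0.122\\
1 & 0.111 & 0.123 & 0.243 & 0.462\\
2 & 0.328 & 0.474 & 0.902 & 1.52\\
4 & 0.603 & 1.67 & 2.85 & 3.86\\
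\hline
\end{tabular}
\end{center}

\textbf{Auditing silos one at a time is not enough.}
Liu and Li propose to trigger coordination at $\ln n$ divided by the leakage of one
silo. This rule does not extend to interactive silos. An audit of a single filter
finds at most $C_1$ nats, yet the attack succeeds with about $\ln n/C$ silos.

\textbf{Use $C$ when only the budget is known.}
If the mechanisms are known only to be $\eps$-private, Corollary~\ref{cor:sharp}
gives the largest safe number of silos up to $o(\sqrt{\ln n})$.

\textbf{Query caps must be very small to matter.}
For small $\eps$, nine queries per silo already allow $90\%$ of the uncapped rate.

\section{Conclusion}\label{sec:conclusion}

For non-coordinated $\eps$-private silos, the worst-case de-anonymization threshold
is $\ln n/C$. The transition is Gaussian, with width $\sqrt{V\ln n/C^3}$. The same
potential function gives the lower bound and guides the construction of the
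matching attack.

\paragraph{Scope.}
The lower bound holds for every table, prior, mechanism and adversary in our model.
The attack shows that this guarantee cannot be improved. It does not show that
every mechanism is equally weak, and RR, for example, has the larger threshold
$\ln n/I_1$.

\paragraph{Limitations.}
We treat pure differential privacy with $\eps$ fixed as $k$ grows. The Gaussian
formula is asymptotic, and we have not optimized its error term. Under a query cap
we find the rate only to leading order in $\eps$. The range constraint fails under
approximate differential privacy, and we leave the exact threshold in that setting
open.

\begin{thebibliography}{99}
\small
\bibitem{Billingsley} P.~Billingsley. \emph{Probability and Measure}, 3rd ed. Wiley, 1995.
\bibitem{BZ} M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation problem for controlled observations. \emph{Problems of Information Transmission}, 10, 1974.
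\bibitem{Carey} CJ Carey, T.~Dick, A.~Epasto, et al. Measuring re-identification risk. arXiv:2304.07210, 2023.
\bibitem{DDR} J.~Dong, D.~Durfee and R.~Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2019.
\bibitem{DGM} L.~E. Dubins, D.~Gilat and I.~Meilijson. On the expected diameter of an $L_2$-bounded martingale. \emph{Annals of Probability}, 37:393--402, 2009.
\bibitem{DR} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582, 2019.
\bibitem{Horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 9, 1963.
\bibitem{JMNR} M.~Joseph, J.~Mao, S.~Neel and A.~Roth. The role of interactivity in local differential privacy. arXiv:1904.03564, 2019.
\bibitem{JMR} M.~Joseph, J.~Mao and A.~Roth. Exponential separations in local differential privacy. arXiv:1907.00813, 2019.
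\bibitem{KOV} P.~Kairouz, S.~Oh and P.~Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338, 2014.
\bibitem{LEG} C.~T. Li and A.~El Gamal. An efficient feedback coding scheme with low error probability for discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem{LL} Z.~Liu and A.~Li. Cross-silo de-anonymization under local differential privacy: threat model, phase transition, and coordination necessity. arXiv:2606.16763, 2026.
\bibitem{Lyu} X.~Lyu. Composition theorems for interactive differential privacy. arXiv:2207.09397, 2022.
\bibitem{MT} T.~Murakami and K.~Takahashi. Toward evaluating re-identification risks in the local privacy model. arXiv:2010.08238, 2020.
\bibitem{Pan} M.~Pan. Actual knowledge gain as privacy loss in local privacy accounting. arXiv:2307.08159, 2023.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
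\bibitem{Shannon} C.~E. Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1, 1957.
\bibitem{SF} O.~Shayevitz and M.~Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem{Strassen} V.~Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. In \emph{Trans. Third Prague Conference on Information Theory}, 1962.
\bibitem{TV} E.~Tanr\'e and P.~Vallois. Range of Brownian motion with drift. \emph{Journal of Theoretical Probability}, 19, 2006.
\bibitem{VW} S.~Vadhan and T.~Wang. Concurrent composition of differential privacy. arXiv:2105.14427, 2021.
\bibitem{VH} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Trans. Inf. Theory}, 40, 1994.
\bibitem{WFH} R.~Waeber, P.~I. Frazier and S.~G. Henderson. Bisection search with noisy responses. \emph{SIAM J. Control Optim.}, 51, 2013.
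\bibitem{Wang} S.~Wang, L.~Huang, P.~Wang, Y.~Nie, H.~Xu, W.~Yang, X.-Y. Li and C.~Qiao. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:trim}}\label{app:trim}

We work in the guided attack, with the filtration described in (P1). For a cut
$u_0$, put
\[
 W=\sqrt{\min\{F(u_0),\,1-F(u_0)\}} .
\]
From the time the cut is made, $F(u_0)$ is the conditional probability that
$U<u_0$. It is therefore a martingale through both queries and trims. By
concavity, $W$ is a supermartingale.

\textbf{One query.}
Consider an arc query with $\alpha+\beta\le\eps$, and let
$\theta_*=\min\{\theta,1-\theta\}$. We claim that the new value $W'$ satisfies
\begin{equation}\label{eq:contract}
 \E[W'\mid\text{past}]\le\bigl(1-c\,\theta_*^2(\alpha+\beta)^2\bigr)W .
\end{equation}
Let $f=W^2\le1/2$ be the mass of the lighter side of $u_0$. We may assume $f>0$.
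The map $F$ sends that side to an arc of length $f$ on the circle
$\mathbb R/\mathbb Z$. The query divides the circle into two arcs, and the shorter
one has length $\theta_*$. By (P1), its position $y$ is uniform.

Let $f\chi$ be the length of the overlap of the arc of length $f$ with the arc of
length $\theta_*$. The new mass of the lighter side is $f\xi$, where
\[
 \E\xi=1,\qquad 0<\xi\le e^\eps,\qquad
 |\xi-1|=(e^\alpha-e^{-\beta})\,|\chi-\theta_*| .
\]
The overlap is zero on an arc of values of $y$ of length $1-f-\theta_*\ge0$, and it
is $1$-Lipschitz in $y$. Hence $\chi\le\theta_*/2$ with probability at least
\[
 1-f-\theta_*+f\theta_*=(1-f)(1-\theta_*)\ge\tfrac14 .
\]
On that event $|\xi-1|\ge e^{-\eps}(\alpha+\beta)\theta_*/2$. Now
$W'\le W\sqrt\xi$ and $\E\sqrt\xi=1-\frac12\E(\sqrt\xi-1)^2$, which
gives~\eqref{eq:contract}.

\textbf{From a cut to its trim.}
Suppose that silo $i$ makes the cut in round $j<R$. Before the corresponding trim,
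each other silo is queried once, in round $j$ or $j+1$. Let $\Lambda$ count the
midpoint queries among these. By (P2) and (P3), $\Lambda$ is a sum of $k-1$
independent indicators, each of mean $\Theta(\eta/r_j)$. We may assume $k\ge2$.
With $\Lambda_0=\E\Lambda/2=\Theta(k\eta/r_j)$, the Chernoff bound gives
$\Pr[\Lambda<\Lambda_0]\le e^{-ck\eta/r_j}$.

A midpoint query has $\alpha+\beta\ge r_j$ and $\theta_*\ge1/(1+e^{\eps/2})$. The
type of each query is known before it is answered. So, by~\eqref{eq:contract}, $W$
remains a supermartingale if we divide it by $1-cr_j^2$ at every midpoint query.
Just before the trim, therefore, $\E[W(1-cr_j^2)^{-\Lambda}]\le1$. Since
$W^2\le W\le1$ and $\sqrt\eta\le r_j\le\eps$,
\[
 \E W^2\le\Pr[\Lambda<\Lambda_0]+(1-cr_j^2)^{\Lambda_0}\le2e^{-ck\eta^{3/2}} .
\]

\textbf{Union bound.}
At a trim, the piece that contains the median of $\nu$ has mass at least
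$1-\sum W^2$, where the sum runs over the at most two cuts. A heaviest piece has at
least this mass. By (P1), the probability that the piece chosen by the actual rule
misses $U$ is at most $4e^{-ck\eta^{3/2}}$. If both attacks use the same
randomness, they coincide until this first happens. There are at most
$kR=O(k/\eta)$ trims. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $r=a+b$ and $\Delta=e^b-e^{-a}=e^{-a}(e^r-1)$. Define the smooth function
\[
 K(a,b)=(h-1)^2+\lambda\lb\,(2r\Delta-r^2)+\zeta\,(r-\Delta).
\]
The factor $r-\Delta=\varphi(-a)-\varphi(b)$ equals $A$ at $(\eps,0)$ and $-B$ at
$(0,\eps)$. We can therefore choose the real constant $\zeta$ so that
$K(\eps,0)=K(0,\eps)$. Note that $K(0,0)=0$.

\textbf{Step 1: the common value is $V$.}
Put
\[
 s=\lambda(1-e^{-\eps})=\lambda\eps-C,\qquad t=\lb(e^\eps-1)=\lb\eps+C .
\]
Then $s+t=\eps$, $st=\lambda\lb(A+B)=C$ and $\lambda t-\lb s=C$. The common value
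equals $\lambda K(\eps,0)+\lb K(0,\eps)$. The terms in $\zeta$ cancel because
$\lambda A=\lb B$. What remains is
\[
 \lambda s^2+\lb t^2+\lambda\lb(s+t)^2
 =s^2+t^2-(\lambda t-\lb s)^2=\eps^2-2C-C^2=V .
\]
The first expression shows that $V>0$.

\textbf{Step 2: final positions.}
Convexity gives $\varphi(b)/B\le b/\eps$. Strong convexity gives
$\varphi(-a)/A\le a/\eps-c\,a(\eps-a)$. Hence
\[
 1-\frac{G(a,b)}{C}=1-\frac{\varphi(-a)}A-\frac{\varphi(b)}B
 \ge\frac{\eps-r}{\eps}+c\,a(\eps-a).
\]
If $a\ge\eps/2$, the $\ell_1$-distance from $(a,b)$ to $(\eps,0)$ is at most
$2(\eps-a)$. If $a\le\eps/2$, the distance to $(0,\eps)$ is $2a+(\eps-r)$. In either
case the distance is $O(C-G)$. Since $K$ is Lipschitz on $\calT$,
\begin{equation}\label{eq:terminal}
 |K(x)-V|=O\bigl(C-G(x)\bigr)\qquad(x\in\calT).
\end{equation}

\textbf{Step 3: from $x$ to $\tilde x$.}
Differentiation gives
\begin{align*}
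 \partial_aK&=-2\lambda e^{-a}(h-1)+2\lambda\lb\bigl(\Delta+r(e^{-a}-1)\bigr)+\zeta(1-e^{-a}),\\
 \partial_bK&=2\lb e^{b}(h-1)+2\lambda\lb\bigl(\Delta+r(e^{b}-1)\bigr)+\zeta(1-e^{b}).
\end{align*}
At $a=0$ we have $h-1=\lb\Delta$, so $\partial_aK=0$. At $b=0$ we have
$h-1=-\lambda\Delta$, so $\partial_bK=0$. Thus $|\partial_aK|=O(a)=O(\partial_aG)$
and $|\partial_bK|=O(b)=O(\partial_bG)$ on $\calT$. In any move, both coordinates
are nondecreasing along the segment from $x$ to $\tilde x$. Integrating along it,
\begin{equation}\label{eq:widen}
 |K(\tilde x)-K(x)|=O\bigl(G(\tilde x)-G(x)\bigr)=O(d).
\end{equation}

\textbf{Step 4: from $\tilde x$ to $x'$.}
Let $\tilde r=\tilde a+\tilde b$, $\rho=a'+b'-\tilde r$ and $\xi=e^{-(a'-\tilde a)}$.
Then $|\rho|\le\eps$ and $e^{-\eps}\le\xi\le e^\eps$. Definition~\ref{def:move} says
that
\[
 \E\xi=1,\qquad \E[\xi e^\rho]=1,\qquad \E[\xi e^{\lb\rho}]=e^{-\kappa}.
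\]
The function $\lambda+\lb e^\rho-e^{\lb\rho}$ is positive for $\rho\ne0$. At $0$ it
has a double zero with second derivative $\lambda\lb$. Consequently
\[
 \kappa\ge1-e^{-\kappa}=\E\bigl[\xi(\lambda+\lb e^\rho-e^{\lb\rho})\bigr]\ge c\,\E\rho^2 .
\]
From $\E[\xi(e^\rho-1)]=0$ we now get $\E[\xi\rho]=O(\kappa)$. Since
$h=e^{-a}(\lambda+\lb e^r)$, we have $h(x')=h(\tilde x)\,\xi\,(1+O(|\rho|))$, and so
$\E(\xi-1)^2=O(v+\kappa)$. By the Cauchy--Schwarz inequality,
\[
 \E\rho=\E[\xi\rho]-\E[(\xi-1)\rho]=O(\kappa+\sqrt{\kappa v}).
\]

We can write $K=(h-1)^2+g_0(r)+e^{-a}g_1(r)$ with $g_0$ and $g_1$ smooth. The
expectations of the three terms at $x'$ are
\begin{align*}
 \E(h(x')-1)^2&=(h(\tilde x)-1)^2+v,\\
 \E g_0(\tilde r+\rho)&=g_0(\tilde r)+O\bigl(|\E\rho|+\E\rho^2\bigr),\\
 e^{-\tilde a}\,\E[\xi\,g_1(\tilde r+\rho)]&=e^{-\tilde a}g_1(\tilde r)
   +O\bigl(|\E[\xi\rho]|+\E\rho^2\bigr).
\end{align*}
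Also $|K(x')-K(\tilde x)|=O(|\xi-1|+|\rho|)$. Using~\eqref{eq:widen} and
$\kappa\le d$, we conclude that every move satisfies
\begin{equation}\label{eq:Kstep}
 \E K(x')-K(x)=v+O(d+\sqrt{dv}),\qquad \Var K(x')=O(v+d).
\end{equation}

\textbf{Step 5: summation.}
Let $N'$ be the martingale whose increment at each step is $K(x')$ minus its
conditional mean. Its increments are bounded, and $\Sigma'=O(\Sigma+D)$
by~\eqref{eq:Kstep}. Sum the first part of~\eqref{eq:Kstep} over all steps, using
$\sum_t\sqrt{d_tv_t}\le\sqrt{D\Sigma}$. This gives
\[
 \sum_iK(x_i)=N'_T+\Sigma+O\bigl(D+\sqrt{D\Sigma}\bigr).
\]
By~\eqref{eq:terminal}, the left side is $kV+O(D)$. This
proves~\eqref{eq:key}. \qed

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

In this appendix, the constants in $O(\cdot)$ depend only on $R$.

\subsection{The information bound}

In every move $L=O(\eps)$ and $\E e^{-L}=1$. Moreover $\lambda=1/2+O(\eps)$. Taylor
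expansion gives
\begin{equation}\label{eq:small}
 \E L=\tfrac12\Var L+O(\eps^3)=\tfrac18\Var(a'-b')+O(\eps^3).
\end{equation}
We also have $\E a'\ge\tilde a\ge a$ and $\E b'\ge\tilde b-O(\eps^2)\ge b-O(\eps^2)$.

Divide all positions by $\eps$, so that they lie in the unit triangle. Write
$r=a+b$. Define $f_0=0$ and, for $j\ge1$,
\[
 f_j(a,b)=4ab+\frac{2j}{j+1}-\frac{2(j+1)}{j}\Bigl(r-\frac1{j+1}\Bigr)_+^2 .
\]
These functions are nonnegative and Lipschitz on the unit triangle. We claim that
every random point $(a',b')$ of the triangle with $\E a'\ge a\ge0$ and
$\E b'\ge b\ge0$ satisfies
\begin{equation}\label{eq:bellman}
 \Var(a'-b')+\E f_{j-1}(a',b')\le f_j(a,b)\qquad(j\ge1).
\end{equation}

Put $r'=a'+b'$, $\bar r=\E r'$ and $g=\bar r-r\ge0$. We have
$|\E a'-\E b'|\ge(|a-b|-g)_+$. The function $s\mapsto s^2-(s-g)_+^2$ is
nondecreasing for $s\ge0$, and $|a-b|\le r$. Since $r^2-(a-b)^2=4ab$, it follows
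that
\begin{equation}\label{eq:means}
 (\E a'-\E b')^2\ge(2r-\bar r)_+^2-4ab .
\end{equation}
For $j=1$, the left side of~\eqref{eq:bellman} is therefore at most
$1-(2r-1)_+^2+4ab=f_1(a,b)$.

For $j\ge2$, the quantity $(a'-b')^2+f_{j-1}(a',b')$ depends only on $r'$. It is
increasing for $r'\le1/j$. For $r'\ge1/j$ it equals
$\frac{2j}{j+1}-\frac{j+1}{j-1}\bigl(r'-\frac2{j+1}\bigr)^2$. As
$\frac1j\le\frac2{j+1}$, it is everywhere at most the concave function
$\frac{2j}{j+1}-\frac{j+1}{j-1}\bigl(r'-\frac2{j+1}\bigr)_+^2$. By Jensen's
inequality and~\eqref{eq:means}, the left side of~\eqref{eq:bellman} is at most
\[
 4ab+\frac{2j}{j+1}-\frac{j+1}{j-1}\Bigl(\bar r-\frac2{j+1}\Bigr)_+^2-(2r-\bar r)_+^2 .
\]
The Cauchy--Schwarz inequality gives
$\frac{j+1}{j-1}s_+^2+t_+^2\ge\frac{j+1}{2j}(s+t)_+^2$ for real $s,t$. So this
expression is at most $f_j(a,b)$, which proves~\eqref{eq:bellman}.

For a rescaled move, apply~\eqref{eq:bellman} with $\min\{b,\E b'\}$ in place of
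$b$. This changes the right side by $O(\eps)$. Let $j$ be the number of answers
that the silo may still give, and telescope over its moves. Since all $f_j$ are
nonnegative, the expected sum of its conditional variances $\Var(a'-b')$ is at most
$f_R(0,0)+O(\eps)=\frac{2R}{R+1}+O(\eps)$. By~\eqref{eq:small} and
Lemma~\ref{lem:system}, $\dkl(P_z\|Q)\le k(\Gamma_R+O(\eps^3))$ for every $z$. This
proves (a).

\subsection{The attack}

We modify the attack of Section~\ref{sec:attack}. Let $\eta=\eps/(R+1)$, and set
aside $\lceil\sqrt k\rceil$ silos. In round $1$, give every other silo the window
$[-\eta,\eta]$ and the arc query $(\eta,\eta)$. In round $j\ge2$, trim as before,
and enlarge the window by $\eta$ at the end where the score on $J$ lies. Then ask
$(\eta,j\eta)$ at the top, or $(j\eta,\eta)$ at the bottom. The new scores on $J$
lie at the two ends of a window of width $(j+1)\eta\le\eps$, so every query is
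accepted. After round $R$, send each reserved silo the query $(\eta,\eta)$. Finally,
perform the trims for all answers of round $R$, and output a guess as before.

Every query now contracts $W$ in~\eqref{eq:contract} by a factor below $1$ that
depends only on $\eps$ and $R$. For large $k$, at least $\sqrt k$ queries separate
each cut from its trim. The union bound of Appendix~\ref{app:trim} shows that all
trims keep $U$ with probability $1-o(1)$.

In the guided attack, let $S$ be the total score of $U$ after round $R$. As in
Proposition~\ref{prop:attack}, the final interval has length at most $e^{-S}$, and
the guess is correct if $\omega/n\ge e^{-S}$. A step in round $j$ has mean
$\alpha\beta/2+O(\eps^3)=j\eta^2/2+O(\eps^3)$. So $S$ is a sum of
$k-\lceil\sqrt k\rceil$ bounded i.i.d.\ terms, each with mean
\[
 \sum_{j=1}^R\frac{j\eta^2}{2}+O(\eps^3)=\Gamma_R+O(\eps^3).
\]
For large enough $c_R$, the law of large numbers gives (b). \qed

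\end{document}
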